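\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\du}{\,\mathrm{d}u}

\title{Collusion-Proof Multi-Party Machine Learning:\\ A Square-Root Law for the Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing firms that train a model together can also plot together. A group may hide data and use it privately, or leave and train its own model. We study such collusion in an extension of the multi-party learning model of Chen et al. The market is competitive and growing, data has diminishing returns, and a firm can submit only data that it owns.

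We first show that no weakly budget-balanced mechanism resists coalitions of three, provided that the learning curve saturates and some firm strictly gains when its rivals lack the best model. We then estimate the subsidy that removes this obstacle. Let $\lambda$ be the largest loss that a coalition of at most $k$ firms suffers per unit of quality by which its rivals catch up. Suppose that a common unit of quality is worth at least $1/n$ to each of the $n$ firms, that $3\le k\le n/2$, and that $\lambda\le 1/4$. In the worst case over data environments, the least subsidy per unit of quality that makes efficient learning proof against these coalitions lies between $\frac14\lambda e^{-3n/k^2}$ and $4\lambda e^{-n/(8k^2)}$. Thus the subsidy is exponentially small until coalitions reach size about $\sqrt n$. We also obtain sharp asymptotics in several regimes. The mechanism is explicit and, for risk-neutral firms, needs only $n+1$ training runs.
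\end{abstract}

\section{Introduction}

Firms in one industry can train a better model together than any of them can train alone. However, each firm's data also improves the products of its rivals. Chen, Liu, Shen, Shen, Tang and Yang \cite{chen} turn this conflict into a mechanism design problem. Datasets are private, an agent can understate his data but cannot overstate it, and an agent who stays out still competes with those who join. They ask when there is a \emph{desirable} mechanism, one that is truthful, individually rational, efficient and weakly budget-balanced. Their experiments indicate that the answer depends on how fast the market grows with model quality.

These requirements protect the platform against one agent at a time. Yet the protocol that lets $n$ firms train jointly is available to any three of them. A firm with good data can take its deal directly to two firms that lack it. Firms with similar data can agree on which of them submits it. A model can be copied, so a group may send in one member and share what he receives. The platform needs to know whether cooperation survives these deviations and, if it does not, what it costs to restore it.

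We answer both questions for coalitions of at most $k$ agents that can make side payments. Throughout, the market is competitive and growing, all agents use one measure of model quality, this quality has diminishing returns in the data, and nobody can submit another agent's data. The \emph{harm} $\lambda$ is the largest loss that a coalition suffers per unit of quality by which the outsiders catch up with it. The market has \emph{equal rates} if a unit of quality given to everybody is worth at least $1/n$ to each agent. Let $\sigma_k$ be the least subsidy, per unit of quality gained, that supports an efficient collusion-proof mechanism in every data environment. Our main result is that, with equal rates, $3\le k\le n/2$ and $0<\lambda\le1/4$,
\[
\tfrac14\,\lambda\, e^{-3n/k^2}\;\le\;\sigma_k\;\le\;4\,\lambda\, e^{-n/(8k^2)} .
\]
When $k$ is well below $\sqrt n$, the agents can finance all but an exponentially small part of the compensation owed to data holders. When $k$ is well above $\sqrt n$, the subsidy is of the same order as the harm itself.

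Our contributions are as follows:
\begin{itemize}
\item We prove a lower bound on the deficit that covers asymmetric markets and randomized or inefficient mechanisms (Theorem~\ref{thm:lower}). It shows that coalitions of three are incompatible with weak budget balance whenever the learning curve saturates and some agent strictly gains from being the only one with the best model. Fast market growth does not remove this obstacle.
\item We give an explicit mechanism that attains the upper bound (Theorem~\ref{thm:upper}). It allows heterogeneous and overlapping datasets, fine-tuning on hidden data, and the passing of models within a coalition. A variant needs no subsidy. Under the hypotheses above, this variant is desirable in the sense of \cite{chen}, and the same upper bound limits the gain of any coalition per unit of quality.
\item We obtain sharp asymptotics under equal rates (Theorem~\ref{thm:law}). If $k\to\infty$, $k/n\to0$ and $\lambda\to0$, then $\sigma_k=\lambda e^{-(1+o(1))n/k^2}$ for $k\ll\sqrt n$ and $\sigma_k=(1+o(1))\lambda$ for $k\gg\sqrt n$. For coverage data with $k\gg n^{1/3}$ and $k/n\ll\lambda\le 1-k/n$, the least subsidy is $(1+o(1))\lambda e^{-n/k^2}$.
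\item We show that three is the smallest coalition size for which the impossibility holds in this generality. For coverage data with equal rates, $n\ge6$ and $\lambda\le1-2/n$, pairs can be deterred without a subsidy (Theorem~\ref{thm:cover}).
\end{itemize}

The square root has a short explanation. Suppose that $h$ agents hold equivalent data. If $h\le k$, they can withhold it together, so they must be paid. If $h\ge n/k$, every other agent can obtain the data by joining a small group around some holder, so the holders' pay cannot be financed by fees. In between, the pay per holder can fall by only a factor of about $1-1/k$ with each new holder, since otherwise a coalition would conceal one of its holders. After about $n/k$ steps, a fraction of about $e^{-n/k^2}$ remains.

\subsection{Related Works}

Our model builds on \cite{chen}, which considers only deviations by a single agent. Type-dependent message spaces go back to \cite{gl86}. \cite{bgs} and \cite{dbg} design transfers that induce efficient knowledge sharing in research joint ventures. Their concern is individual disclosure and effort, while ours is joint deviation.

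Several works study data sharing among competitors. \cite{tsoy} analyze which firms want to collaborate when dataset characteristics are known. \cite{tang} study the core of a data exchange economy in which the outsiders pool their data against a departing coalition, as they do in our mechanisms. They show that the core is nonempty in winner-take-all markets and can be empty under logit-style demand. Their datasets are public, while our impossibility holds even in cases where public datasets would allow a stable outcome. \cite{colin} give a Pareto-optimal contract without money that is strategyproof against a single firm that hides data and later reuses it. They examine misreports by two firms only numerically. \cite{ji} use a relaxed core to select payments in federated learning.

Collusion with side payments severely restricts mechanisms with unverifiable private values \cite{gl79,schummer,gh}, and verification is known to relax these restrictions \cite{pv}. Private information can also make the core of an exchange economy empty \cite{fmv}. In our setting the values are interdependent, and we quantify the subsidy as a function of the coalition size.

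Markets for a replicable good are studied in \cite{dmn} and \cite{ali}. The latter shows that, in Markovian equilibria of a resale market, the seller's further rents vanish in the limit once a second agent has the information. The same competition among holders appears in our lower bound, where it conflicts with their ability to conceal what they hold.

Our general mechanism uses multilinear extensions \cite{owen} and a scaled semivalue \cite{dnw}. Passing part of each marginal contribution to the other players is the idea behind procedural values \cite{malawski}. \cite{han} characterize the semivalues under which a player cannot gain by adding copies of his data. We need an inequality in the opposite direction, namely that a group cannot gain by removing redundant data. The weights that achieve this while also deterring exit are the new ingredient.

\section{Preliminaries}

There is a platform and a set $N=\{1,\dots,n\}$ of agents. We fix an integer $k$ with $1\le k\le n$. A \emph{coalition} is a nonempty set $C\subseteq N$ with $|C|\le k$. For numerical quantities, a set subscript denotes a sum, as in $v_C=\sum_{i\in C}v_i$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

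\subsection{Data (Type)}

The type $t_i$ of agent $i$ is his private dataset. It lies in a partially ordered set $T_i$ whose least element $0$ is the empty dataset. For a type profile $t$ and $S\subseteq N$, let $t_S$ be the profile obtained by replacing the types outside $S$ with $0$. Training on $t$ gives a model of quality $Q(t)$, which lies in a fixed interval $I\subseteq\mathbb R$. We call $(T_1,\dots,T_n,Q)$ an \emph{environment}, and we write $W(t)=Q(t)-Q(0)$ for the quality gained.

\begin{assumption}[Diminishing Returns]\label{asm:dr}
$Q$ is nondecreasing. For every $i$ and $s_i\le t_i$, the difference $Q(t_i,t_{-i})-Q(s_i,t_{-i})$ is nonincreasing in $t_{-i}$.
\end{assumption}

\begin{assumption}\label{asm:action}
An agent of type $t_i$ either reports some $s_i\le t_i$ or stays out.
\end{assumption}

\begin{example}\label{ex:env}
In the \emph{data size} environment of \cite{chen}, $T_i=\mathbb R_+$ and $Q$ is an increasing function of $\sum_i t_i$. Assumption~\ref{asm:dr} holds if this function is concave. It also holds if types are sets and $Q$ is a monotone submodular function of their union. In a \emph{coverage} environment, types are subsets of a finite set of items with positive weights, and $W(t)$ is the weight of $\bigcup_i t_i$. A \emph{one-item} environment is a coverage environment with a single item.
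\end{example}

\subsection{Market}

If the agents deploy models of qualities $q\in I^n$, then agent $i$ earns $v_i(q)$. The market size is $M(q)=v_N(q)$. We write $v_C(y;z)$ for the value of $v_C$ when all members of $C$ have quality $y$ and all other agents have quality $z$. The all-ones vector is $\one$.

\begin{assumption}[Competitive Growing Market]\label{asm:market}
Each $v_i$ is continuous and is nonincreasing in $q_j$ for $j\ne i$. The market size $M$ is nondecreasing.
\end{assumption}

It follows that $v_C$ is nonincreasing in the quality of each outsider. Since $v_C=M-v_{N\setminus C}$, it is nondecreasing in the quality of each member. We use both facts without further comment.

\begin{definition}[Harm and Rates]
The \emph{harm} of the market is
\[
\lambda=\sup\left\{\frac{v_C(y;z)-v_C(y;y)}{y-z}\;:\;C\text{ a coalition},\ y,z\in I,\ y>z\right\}.
\]
The market has \emph{rates} $\pi_1,\dots,\pi_n\ge0$ if $\pi_N=1$ and $v_i(y\one)-v_i(z\one)\ge\pi_i(y-z)$ for all $i$ and all $y\ge z$. It has \emph{equal rates} if this holds with $\pi_i=1/n$.
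\end{definition}

The condition $\pi_N=1$ fixes the unit of quality, so that $W(t)$ is at most the market growth $M(Q(t)\one)-M(Q(0)\one)$. A symmetric market in which $M(z\one)$ is strictly increasing has equal rates once a model of quality $z$ is relabeled as having quality $M(z\one)$. Assumption~\ref{asm:dr} and $\lambda$ then refer to the new scale.

\subsection{Mechanism}

\begin{definition}[Mechanism]
A mechanism maps the reports to a model quality $x_i$ and a payment $p_i$ for each participant. It must satisfy $x_i\le Q(s)$, where $s$ is the reported profile with $0$ in place of each absent agent. An absent agent receives no model and pays nothing.
\end{definition}

An \emph{honest} agent reports $t_i$ and deploys quality $\max\{x_i,Q(t_{\{i\}})\}$. Agent $i$'s utility is $v_i(q)-p_i$, and $U_i(t)$ denotes his utility when everybody is honest. For randomized mechanisms, we evaluate utilities and payments in expectation.

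\begin{definition}[Collusion-Proofness]\label{def:cp}
In a \emph{deviation} of a coalition $C$ at profile $t$, the outsiders are honest and each member takes any action allowed by Assumption~\ref{asm:action}. If all members stay out, the deviation is an \emph{exit}, and they may deploy any qualities up to $Q(t_C)$. Otherwise they may deploy any qualities up to $Q(t)$. A mechanism is \emph{$k$-collusion-proof} if, for all $t$ and all coalitions $C$, no deviation gives $C$ a total utility above $U_C(t)$.
\end{definition}

The case $k=1$ implies the ex post incentive compatibility (IC) and individual rationality (IR) of \cite{chen}. A mechanism is \emph{efficient} if honest play always produces the largest feasible market size $M(Q(t)\one)$. Its \emph{deficit} at $t$ is $-p_N(t)$ under honest play. It is \emph{weakly budget-balanced} if the deficit is never positive, and \emph{desirable} if it is also IC, IR and efficient.

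\begin{definition}[Subsidy Rate]
A mechanism has \emph{subsidy rate} $\varepsilon\ge0$ if its deficit is at most $\varepsilon W(t)$ at every $t$. For a given market, $\sigma_k$ is the infimum of the $\varepsilon$ such that every environment admits an efficient $k$-collusion-proof mechanism with subsidy rate $\varepsilon$. We define $\sigma_k^{\mathrm{cov}}\le\sigma_k$ in the same way using only coverage environments.
\end{definition}

All our mechanisms have the following form.

\begin{definition}[Pooling Mechanism]\label{def:pool}
Let $b_1,\dots,b_n$ be real functions of the type profile. Let $A$ be the set of absent agents and $s$ the reported profile. The \emph{pooling mechanism with transfers $b$} gives each participant $i$ a model of quality $Q(s)$ and charges him
\[
p_i=-b_i(s)+\sum_{j\in A}\max\{0,-b_j(s)\}.
\]
\end{definition}

A pooling mechanism is efficient, and its deficit is $b_N(t)$. The sum over $A$ is empty under honest play. It makes each participant liable for the fees of the absent agents, since he could pass the model to them.

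\begin{lemma}\label{lem:pool}
Consider a market with rates $\pi$ and finite harm $\lambda$, a pooling mechanism with transfers $b$, and a coalition $C$.
\begin{enumerate}
\item[(a)] No deviation of $C$ other than an exit is profitable if, for all $s\le t$ that agree outside $C$,
\begin{equation}\label{eq:hide}
b_C(t)-b_C(s)\ge\lambda\,\bigl(W(t)-W(s)\bigr).
\end{equation}
\item[(b)] The gain of $C$ from an exit at $t$ is at most $X_C(t)-b_C(t)$, where
\begin{equation}\label{eq:exit}
X_C(t):=\lambda\,\bigl(W(t)-W(t_{N\setminus C})\bigr)-\pi_C\,\bigl(W(t)-W(t_C)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Honest play gives $U_C(t)=v_C(Q(t)\one)+b_C(t)$.

(a) Let $s$ be the reported profile. Some member participates and pays the surcharge, so the coalition receives at most $b_C(s)$ in total. The outsiders deploy $Q(s)$. Hence the coalition's utility is at most
\[
v_C(Q(t);Q(s))+b_C(s)\le v_C(Q(t)\one)+\lambda(W(t)-W(s))+b_C(s)\le U_C(t).
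\]

(b) Put $y=Q(t_C)$ and $z=Q(t_{N\setminus C})$. An exit yields at most $v_C(y;z)$, and
\[
v_C(y;z)\le v_C(y;y)+\lambda\max\{y-z,0\}\le v_C(Q(t)\one)-\pi_C(Q(t)-y)+\lambda(Q(t)-z).
\]
Subtracting $U_C(t)$ proves the claim.
\end{proof}

\subsection{Comparison with the Setting of Chen et al.}

Our setting extends that of \cite{chen} in three ways:
\begin{itemize}
\item Agents may deviate jointly and share the proceeds. As in \cite{chen}, there is no prior, and the incentive constraints hold at every profile.
\item A type need not be a number. Datasets may differ in kind and may overlap.
\item A deviating agent in \cite{chen} chooses between the allocated model and his own. We let a coalition with at least one participant recover the full quality $Q(t)$, which covers fine-tuning on hidden data and the passing of models. This strengthens our positive results. Theorem~\ref{thm:lower} does not use this power.
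\end{itemize}

We keep the assumption that an agent can submit only his own data. Joint training need not transfer the raw data, so this is compatible with a coalition training its own model. The next observation, an analogue of Observation~1 in \cite{chen}, shows that the assumption is needed.

\begin{observation}
Let $n\ge k\ge3$ and consider a one-item environment with qualities $z<y$. Suppose that, in a coalition containing a holder of the item, any member can submit it. Then a $k$-collusion-proof mechanism that gives the best model to all participants makes the same payments at every profile with a holder. Its deficit there is at least $\sum_i\bigl(v_i(y;z)-v_i(y;y)\bigr)$.
\end{observation}

\begin{proof}
Identify a profile with its set $H$ of holders. For $i\in H$ and $j\notin H$, let $d=p(H+j)-p(H)$. A coalition containing $i$ and $j$ can imitate either profile from the other, so its total payment is the same at both. Hence $d_i+d_j=0$, and $d_l=0$ for $l\ne i,j$. If $|H|\ge2$, repeating this with a second holder gives $d=0$, so $p(H)=p(N)$. If $H=\{i\}$, varying $j$ gives $p_l(H)=p_l(N)$ for all $l\ne i$, and then $d_i=-d_j=0$. Finally, IR at $\{i\}$ gives $-p_i(\{i\})\ge v_i(y;z)-v_i(y;y)$.
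\end{proof}

\section{Coverage Data Setting}

We begin with coverage environments, where each item can be priced separately. The idea is to charge the highest fee that does not cause an exit, and to lower the royalty as fast as possible without causing concealment.

\begin{definition}[Item Royalties]
Let $k\ge2$ and $m_h=\min\{h,k-1\}$. For $h\ge1$, define
\[
r_1=\lambda+\frac{k-1}{n},\qquad f_h=\min\Bigl\{\frac1n,\frac{r_h}{k-1}\Bigr\},\qquad r_{h+1}=\frac{m_hr_h-f_h}{m_h+1}.
\]
For an item reported by $h\ge1$ agents, each of these agents receives $r_h$ times its weight, and each other agent pays $f_h$ times its weight. The transfer $b_i$ is agent $i$'s net receipt over all items.
\end{definition}

\begin{theorem}\label{thm:cover}
Suppose the market has equal rates, $k\ge2$ and $\lambda+k/n\le1$. In every coverage environment, the pooling mechanism with item royalties is $k$-collusion-proof and has subsidy rate
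\[
\Bigl(\frac{k}{k-1}\,\lambda+\frac kn\Bigr)e^{-n/k^2}.
\]
If $k=2$ and $n\ge6$, it is weakly budget-balanced.
\end{theorem}

\begin{proof}
By induction, $0\le f_h\le r_h$ and $0\le r_{h+1}\le\frac{m_h}{m_h+1}r_h$. So $r_h$ and $f_h$ are nonincreasing, and
\begin{equation}\label{eq:decay}
r_h\le \frac{r_1}{h}\quad(h\le k),\qquad r_h\le\frac{r_1}{k}\,e^{1-h/k}\quad(h\ge k).
\end{equation}
Both $b$ and $W$ are additive over items, so it suffices to consider one item of weight $1$. Fix a coalition $C$ of size $c$. If $h$ agents report the item and $j$ of them are in $C$, then $b_C$ equals $\Phi(j,h):=jr_h-(c-j)f_h$, with $\Phi(0,0)=0$.

\textbf{Hiding data.} It is enough to verify \eqref{eq:hide} when one more member reports the item. If he is the first agent to report it, then $b_C$ rises by $\Phi(1,1)\ge r_1-(k-1)/n=\lambda$. Otherwise $h\ge1$, $j\le\min\{h,c-1\}\le m_h$, and
\[
\Phi(j+1,h+1)-\Phi(j,h)=\bigl[(j+1)r_{h+1}-jr_h+f_h\bigr]+(c-j-1)(f_h-f_{h+1}).
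\]
The last term is nonnegative. The bracket is nonnegative because $(jr_h-f_h)/(j+1)$ is nondecreasing in $j$ and equals $r_{h+1}$ at $j=m_h$. This proves \eqref{eq:hide}.

\textbf{Exit.} We check that $b_C\ge X_C$. Both sides vanish if $h=0$. If $j=0<h$, then $\Phi(j,h)=-cf_h\ge-c/n=X_C$. If $1\le j<h$, then $\Phi(j,h)\ge r_h-(k-1)f_h\ge0=X_C$. If $j=h\ge1$, the previous paragraph gives $\Phi(h,h)\ge\Phi(1,1)\ge\lambda=X_C$. By Lemma~\ref{lem:pool}, the mechanism is $k$-collusion-proof.

\textbf{Deficit.} The deficit is $hr_h-(n-h)f_h$. There are two cases.

\textbf{Case 1: $f_h=1/n$.} Then $f_l=1/n$ for all $l\le h$, and for these $l$,
\begin{equation}\label{eq:cap}
r_{l+1}+\frac1n=\frac{m_l}{m_l+1}\Bigl(r_l+\frac1n\Bigr).
\end{equation}
Since $m_l\le l$, we get $h(r_h+1/n)\le r_1+1/n=\lambda+k/n\le1$. So the deficit $h(r_h+1/n)-1$ is not positive.

\textbf{Case 2: $f_h=r_h/(k-1)$.} The deficit is $r_h(hk-n)/(k-1)$, so we may assume $hk>n$. Put $\tau=n/k^2$. By \eqref{eq:decay}, the deficit is at most $\frac{kr_1}{k-1}(1-\tau)$ if $h\le k$, and at most $\frac{kr_1}{k-1}(h/k-\tau)e^{1-h/k}$ if $h\ge k$. We have $1-\tau\le e^{-\tau}$, and $we^{1-w}\le1$ for $w=h/k-\tau$. So both bounds are at most $\frac{kr_1}{k-1}e^{-\tau}$, which is the stated rate.

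Finally, let $k=2$ and $n\ge6$. A positive deficit requires Case~2, $h>n/2$ and $r_h>0$. Then $f_{h-1}=1/n<r_{h-1}$, and \eqref{eq:cap} gives $2/n<r_{h-1}+1/n\le2^{2-h}$. Hence $2^{\lfloor n/2\rfloor}\le2^{h-1}<n$, which is false for $n\ge6$.
\end{proof}

For example, with $n=100$ and $k=3$, the subsidy rate in Theorem~\ref{thm:cover} is below $3\cdot10^{-5}$.

\section{General Data Setting}

In this section we first show that a subsidy is necessary. We then construct a mechanism for every environment and compare the two bounds.

\subsection{The Necessary Subsidy}

\begin{definition}[Saturation]
An environment \emph{saturates at} $y\in I$ if $y=\sup_tQ(t)$ and, for every agent $i$, also $y=\sup_tQ(t_{\{i\}})$.
\end{definition}

Every coverage environment saturates. So does every data size environment whose learning curve has a finite limit in $I$. Boundedness of the learning curve is part of Assumption~1 in \cite{chen}. For $k\ge3$, define
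\[
c_k=\prod_{c=1}^{k-1}\Bigl(1-\frac1{c(k-1)}\Bigr)\;\ge\;1-\frac{1}{k-1}\sum_{c=1}^{k-1}\frac1c .
\]
Thus $c_k\ge1/4$, and $c_k\to1$ as $k\to\infty$.

\begin{theorem}[Necessary Subsidy]\label{thm:lower}
Let $3\le k\le n/2$. Suppose the environment saturates at $y$, put $z=Q(0)$, and let $\Gamma$ be the maximum of $v_C(y;z)-v_C(y;y)$ over coalitions $C$. Consider any mechanism, possibly randomized or inefficient, under which no coalition gains from either of the following deviations:
\begin{enumerate}
\item[(i)] all members stay out and deploy $Q(t_C)$;
\item[(ii)] one member reports $0$, the other members report truthfully, and each member deploys the better of his allocated model and his own model.
\end{enumerate}
Then the supremum of its deficit over all type profiles is at least
\[
c_k\,\Gamma\,\Bigl(\frac{k-2}{k-1}\Bigr)^{\lceil n/k\rceil-1}\;\ge\;c_k\,\Gamma\,\exp\Bigl(-\frac{n}{k(k-2)}\Bigr).
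\]
This holds for every nondecreasing $Q$, with or without diminishing returns.
\end{theorem}

\begin{proof}
Fix $\eta>0$. By saturation and continuity, there is a profile $t^*$ such that, for every coalition $C$, every $i\in C$ and both $w\in\{y,z\}$,
\[
v_C\bigl(Q(t^*_{\{i\}});w\bigr)\ge v_C(y;w)-\eta .
\]
For nonempty $H\subseteq N$, consider the profile $t^*_H$, and call the agents in $H$ \emph{holders}. Define the \emph{excess} of agent $i$ by
\[
e_i(H)=U_i(t^*_H)-v_i(y\one)+\eta .
\]
We claim that every coalition $C$ satisfies
\begin{align}
e_C(H)&\ge0 &&\text{if } C\cap H\ne\emptyset,\label{eq:l1}\\
e_C(C)&\ge v_C(y;z)-v_C(y;y),\label{eq:l2}\\
e_C(H+j)&\ge e_C(H) &&\text{if } j\in C\setminus H.\label{eq:l3}
\end{align}
If $C$ contains a holder, deviation (i) gives it at least $v_C(y;y)-\eta$, because no outsider has quality above $y$. This proves \eqref{eq:l1}. If $H=C$, the outsiders have no data and deploy $z$, which proves \eqref{eq:l2}. For \eqref{eq:l3}, let $j$ report $0$ at the profile $t^*_{H+j}$. The allocation and payments are those of honest play at $t^*_H$. So are the deployed qualities, except that the quality of $j$ may be higher. Thus deviation (ii) gives $C$ at least $U_C(t^*_H)$.

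Since the market size never exceeds $M(y\one)$, we also have
\begin{equation}\label{eq:l4}
-p_N(t^*_H)\ge e_N(H)-n\eta .
\end{equation}

We now add holders one at a time, and keep track of a coalition $C\subseteq H$ with large excess. Start with $H=C$ equal to a coalition that attains $\Gamma$, so that $e_C(H)\ge\Gamma$. In each step, let $i$ be a member of $C$ with the least excess, and choose any $k-1$ non-holders. Apply \eqref{eq:l1} to the coalition formed by $i$ and these agents. It shows that one of them, say $j$, satisfies
\begin{equation}\label{eq:recruit}
e_j(H)\ge-\frac{e_i(H)}{k-1}.
\end{equation}
We make $j$ a holder and update $C$ as follows.

\textbf{Phase 1: $|C|=c<k$.} Replace $C$ by $C+j$. By \eqref{eq:l3}, \eqref{eq:recruit} and $e_i(H)\le e_C(H)/c$,
\[
e_{C+j}(H+j)\ge e_C(H)+e_j(H)\ge\Bigl(1-\frac1{c(k-1)}\Bigr)e_C(H).
\]
This phase ends with $H=C$, $|C|=k$ and $e_C(H)\ge c_k\Gamma$.

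\textbf{Phase 2: $|C|=k$.} Replace $C$ by $C-i+j$. Now $e_i(H)\le e_C(H)/k$, so
\[
e_{C-i+j}(H+j)\ge e_C(H)-e_i(H)+e_j(H)\ge e_C(H)-\frac{k}{k-1}\,e_i(H)\ge\frac{k-2}{k-1}\,e_C(H).
\]
We perform $L=\lceil n/k\rceil-1\ge1$ such steps.

Before any step of either phase, there are at least $n-k-L+1$ non-holders. This is at least $k-1$, because $n-L>n(1-1/k)\ge2k-2$. So every step is possible.

At the end, the set $N\setminus C$ contains $L$ holders and has $n-k\le Lk$ elements. Partition it into $L$ coalitions with one holder each. By \eqref{eq:l1}, each of them has nonnegative excess. Hence
\[
e_N(H)\ge e_C(H)\ge c_k\,\Gamma\,\Bigl(\frac{k-2}{k-1}\Bigr)^{L}.
\]
Combining this with \eqref{eq:l4} and letting $\eta\to0$ gives the first bound. The second follows from $\frac{k-2}{k-1}\ge e^{-1/(k-2)}$ and $L<n/k$.
\end{proof}

\begin{corollary}\label{cor:three}
Let $n\ge3$. Suppose the environment saturates at $y$, and $v_i(y;Q(0))>v_i(y;y)$ for some agent $i$. Then no weakly budget-balanced mechanism is $3$-collusion-proof, even against deviations (i) and (ii) alone.
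\end{corollary}

\begin{proof}
Here $\Gamma>0$, so Theorem~\ref{thm:lower} settles the case $n\ge6$. For $3\le n\le5$, inequalities \eqref{eq:l1}--\eqref{eq:l4} still hold, and we run Phase~1. A step from $c=1$ keeps at least half of the excess, as before. In a step from $c=2$, we apply \eqref{eq:l1} to $i$ and a single non-holder $j$. This gives $e_j(H)\ge-e_i(H)$, so the step again keeps at least half. We reach $H=C$ with $|C|=3$ and $e_C(H)\ge\Gamma/4$. The member $i$ with the least excess forms a coalition with the at most two non-holders. So \eqref{eq:l1} gives $e_N(H)\ge e_{C-i}(H)\ge\Gamma/6$, and the deficit is positive for small $\eta$.
\end{proof}

Private information is essential here. Suppose that $k^2\le n$ and that the hypotheses of Theorem~\ref{thm:cover} hold. Use the item prices $r_h=1/h-1/n$ and $f_h=1/n$ for $h\le k$, and no transfers for $h>k$. The budget balances exactly. For $h\le k$ we have $\Phi(j,h)=j/h-c/n$, and the three exit cases in the proof of Theorem~\ref{thm:cover} give $b_C\ge X_C$. For $h>k$ we have $X_C\le0=b_C$. So exits alone can be deterred without a subsidy. Theorem~\ref{thm:upper}(a) below shows that all the other deviations can also be deterred without a subsidy. The deficit comes from deterring both kinds at once.

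\subsection{The Sufficient Subsidy}

A general quality function does not decompose into items. Instead, we let the agents arrive at independent uniform times in $[0,1]$. An agent who arrives at time $u$ is paid a fraction $a(u)$ of his marginal contribution, and these royalties are charged to all agents in proportion to their rates.

Let the market have rates $\pi$, and let $\kappa$ be the largest value of $\pi_C$ over coalitions. With equal rates, $\kappa=k/n$. Assume $0<\lambda\le1-\kappa$ and put $\rho=\lambda/(1-\kappa)$. Choose a parameter $B\in[\rho,1]$ and define
\[
\gamma=\frac\rho B,\qquad \theta=1-\sqrt{2\gamma-\gamma^2},\qquad u_0=\frac\theta k,\qquad u_1=\frac{1-\gamma}k,\qquad \varepsilon=B\exp\Bigl(-\frac{\theta}{k\kappa}\Bigr).
\]
Then $0\le u_0\le u_1<1/k$. The breakpoints are chosen so that
\begin{equation}\label{eq:plateau}
B\int_{u_0}^{u_1}(1-ku)\du=\frac{B\bigl((1-\theta)^2-\gamma^2\bigr)}{2k}=\frac{B\gamma(1-\gamma)}{k}=\rho\,u_1 .
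\end{equation}

We recall some notation from \cite{owen}. The \emph{multilinear extension} $G$ of a set function maps a vector $w$ of probabilities to the expected value of the function on a random set that contains each $j$ independently with probability $w_j$. For $u\in[0,1]$, we write $G(u)$ and $G_j(u)$ for the values of $G$ and $\partial G/\partial w_j$ at $u\one$. Thus $G'(u)=\sum_jG_j(u)$. The value of $G$ at $u\one$ with $w_j$ raised to $1$ is $G(u)+(1-u)G_j(u)$. So, for a nonnegative set function,
\begin{equation}\label{eq:influence}
-(1-u)\,G_j(u)\le G(u).
\end{equation}
Let $F^t$ be the multilinear extension of $S\mapsto W(t_S)$. Then $F^t_i(u)\ge0$ is the expected marginal contribution of agent $i$ when he arrives at time $u$.

\begin{definition}[Arrival Royalties]
The royalty of agent $i$ is $\psi_i(t)=\int_0^1a(u)F^t_i(u)\du$, where
\[
a(u)=\begin{cases}\varepsilon e^{u/\kappa}, & 0\le u<u_0,\\ B, & u_0\le u<u_1,\\ \rho, & u_1\le u\le1.\end{cases}
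\]
The \emph{balanced} transfers are $b_i=\psi_i-\pi_i\psi_N$. The \emph{subsidized} transfers are $\tilde b_i=b_i+\pi_i\varepsilon W$.
\end{definition}

A constant function $a$ would give a multiple of the Shapley value. The small initial values of $a$ make widely held data almost free, which deters exit. The plateau at height $B$ compensates for this discount, so that concealment does not pay.

\begin{theorem}[Sufficient Subsidy]\label{thm:upper}
Suppose the market has rates $\pi$ and $0<\lambda\le1-\kappa$. The following hold for every $B\in[\rho,1]$ and every environment.
\begin{enumerate}
\item[(a)] The pooling mechanism with balanced transfers is efficient and has zero deficit. No coalition gains from a deviation other than an exit, and an exit gains at most $\pi_C\,\varepsilon W(t_C)$.
\item[(b)] The pooling mechanism with subsidized transfers is efficient and $k$-collusion-proof. Its deficit is $\varepsilon W(t)$, so $\sigma_k\le\varepsilon$.
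\item[(c)] With equal rates, $\varepsilon=Be^{-\theta n/k^2}$, and the mechanism in (a) is desirable.
\end{enumerate}
\end{theorem}

The main step is the following monotonicity property. Write $\psi_i=\psi^0_i+\psi^1_i$, where $\psi_i^0$ is the part of the integral over $[0,u_0]$ and $\psi_i^1$ is the part over $[u_0,1]$.

\begin{lemma}\label{lem:mono}
Let $C$ be a coalition, and let $s\le t$ agree outside $C$. Then
\[
\psi^0_C(t)\ge\psi^0_C(s),\qquad \psi^1_C(t)-\psi^1_C(s)\ge\rho\,\bigl(W(t)-W(s)\bigr),
\]
and $\psi_j(t)\le\psi_j(s)$ for every $j\notin C$.
\end{lemma}

\begin{proof}
The last claim follows from Assumption~\ref{asm:dr}, since more data in $C$ weakly lowers each marginal contribution of $j$.

For the other two claims we can raise the members' types one at a time. So assume that $s$ and $t$ differ only for one agent $i\in C$. For $S\subseteq N-i$, put
\[
d(S)=W(t_{S+i})-W(s_{S+i}).
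\]
By Assumption~\ref{asm:dr}, $d$ is nonnegative and nonincreasing. Let $D$ be its multilinear extension. Then $D_j(u)\le0$ for all $j$, the function $D(u)$ is nonincreasing, and $D(1)=W(t)-W(s)$. Since $F^t(w)-F^s(w)=w_iD(w_{-i})$, we have
\[
J(u):=\sum_{j\in C}\bigl(F^t_j(u)-F^s_j(u)\bigr)=D(u)+u\sum_{j\in C-i}D_j(u).
\]
We bound $J$ in two ways. For $u\le u_1$, inequality \eqref{eq:influence} gives
\begin{equation}\label{eq:early}
J(u)\ge\Bigl(1-\frac{(k-1)u}{1-u}\Bigr)D(u)=\frac{1-ku}{1-u}\,D(u)\ge(1-ku)\,D(u_1)\ge0 .
\end{equation}
For every $u$, adding the nonpositive terms of the outsiders gives
\begin{equation}\label{eq:late}
J(u)\ge D(u)+u\sum_{j\in N-i}D_j(u)=\bigl(uD(u)\bigr)' .
\end{equation}
By \eqref{eq:early}, $\psi_C^0(t)-\psi_C^0(s)=\int_0^{u_0}aJ\du\ge0$. Using \eqref{eq:early} on $[u_0,u_1]$ and \eqref{eq:late} on $[u_1,1]$, we get
\[
\psi_C^1(t)-\psi_C^1(s)\ge B\,D(u_1)\int_{u_0}^{u_1}(1-ku)\du+\rho\bigl(D(1)-u_1D(u_1)\bigr)=\rho\,D(1),
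\]
where the equality is \eqref{eq:plateau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both mechanisms are efficient. Since $\pi_N=1$, we have $b_N=0$ and $\tilde b_N=\varepsilon W$. It remains to check the incentives. Fix a coalition $C$.

\textbf{Hiding data.} We have $b_C=(1-\pi_C)\psi_C-\pi_C\psi_{N\setminus C}$. If $s\le t$ agree outside $C$, Lemma~\ref{lem:mono} gives
\[
b_C(t)-b_C(s)\ge(1-\kappa)\,\rho\,\bigl(W(t)-W(s)\bigr)=\lambda\,\bigl(W(t)-W(s)\bigr).
\]
So $b$ satisfies \eqref{eq:hide}. So does $\tilde b$, because $W$ is nondecreasing.

\textbf{Exit.} Fix $t$ and write $F=F^t$. Agents without data receive no royalty. So Lemma~\ref{lem:mono} with $s=t_{N\setminus C}$ gives
\begin{equation}\label{eq:unique}
\psi^1_C(t)\ge\rho\bigl(W(t)-W(t_{N\setminus C})\bigr)\ge\lambda\bigl(W(t)-W(t_{N\setminus C})\bigr).
\end{equation}
Next we bound the total royalty $\psi_N$. By Assumption~\ref{asm:dr}, every $S\subseteq N$ satisfies
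\[
W(t_C)-W(t_S)\le W(t_{S\cup C})-W(t_S)\le\sum_{i\in C}\bigl(W(t_{S+i})-W(t_{S-i})\bigr).
\]
Taking expectations over $S$ yields
\begin{equation}\label{eq:gap}
W(t)-F(u)\le W(t)-W(t_C)+\sum_{i\in C}F_i(u).
\end{equation}
Let $g(u)=\min\{B,\varepsilon e^{u/\kappa}\}$. Then $a\le g$, $g(0)=\varepsilon$ and $g(u_0)=B$. Moreover, $g'=a/\kappa$ on $(0,u_0)$ and $g'=0$ on $(u_0,1)$. We have $F'\ge0$, $F(0)=0$ and $F(1)=W(t)$. Integrating by parts and then applying \eqref{eq:gap}, we obtain
\begin{align*}
\psi_N(t)\le\int_0^1gF'\du
&=\varepsilon W(t)+\int_0^{u_0}g'(u)\bigl(W(t)-F(u)\bigr)\du\\
&\le\varepsilon W(t)+(B-\varepsilon)\bigl(W(t)-W(t_C)\bigr)+\psi^0_C(t)/\kappa\\
&=\varepsilon W(t_C)+B\bigl(W(t)-W(t_C)\bigr)+\psi^0_C(t)/\kappa .
\end{align*}
Since $\pi_C\le\kappa$ and $B\le1$, this bound and \eqref{eq:unique} give
\begin{align*}
b_C(t)&=\psi_C^0(t)+\psi_C^1(t)-\pi_C\psi_N(t)\\
&\ge\psi^1_C(t)-\pi_C\bigl(W(t)-W(t_C)\bigr)-\pi_C\,\varepsilon W(t_C)\;\ge\;X_C(t)-\pi_C\,\varepsilon W(t_C).
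\end{align*}
In particular, $\tilde b_C(t)\ge X_C(t)$. Parts (a) and (b) now follow from Lemma~\ref{lem:pool}.

\textbf{Individual rationality without a subsidy.} Assume equal rates. Part (a) gives IC, so for (c) we must show that $b_i\ge X_{\{i\}}$. Put $\delta=W(t)-W(t_{N-i})$. For $S\subseteq N-i$, let $G$ and $R$ be the multilinear extensions of $W(t_{S+i})$ and $W(t_{S+i})-W(t_S)$, respectively. Then $F(w)=G(w_{-i})-(1-w_i)R(w_{-i})$, so $F_i(u)=R(u)$. Every marginal contribution of $i$ is at least $\delta$. Hence \eqref{eq:influence} applies to $R-\delta$, and for $j\ne i$,
\[
F_j(u)=G_j(u)-(1-u)R_j(u)\le G_j(u)+R(u)-\delta .
\]
Summing over the agents gives $F'\le G'+nF_i-(n-1)\delta$. Therefore
\[
b_i(t)=\int_0^1a\Bigl(F_i-\frac{F'}n\Bigr)\du\ge\Bigl(1-\frac1n\Bigr)\delta\int_0^1a\du-\frac1n\int_0^1aG'\du .
\]
By \eqref{eq:plateau}, $B(u_1-u_0)\ge\rho u_1$, so $\int_0^1a\du\ge\rho$. Thus the first term is at least $\lambda\delta$. Since $a\le1$ and $G'\ge0$, the last integral is at most $G(1)-G(0)=W(t)-W(t_{\{i\}})$. Hence $b_i(t)\ge X_{\{i\}}(t)$.
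\end{proof}

\subsection{The Square-Root Law}

\begin{theorem}\label{thm:law}
Consider markets with equal rates, $\lambda>0$ and $3\le k\le n/2$. Put $\tau=n/k^2$.
\begin{enumerate}
\item[(a)] If $\lambda\le1/4$, then $\frac14\lambda e^{-3\tau}\le\sigma_k\le4\lambda e^{-\tau/8}$.
\item[(b)] Take a sequence of markets with $k\to\infty$, $k/n\to0$ and $\lambda\to0$. If $\tau\to\infty$, then $\sigma_k=\lambda e^{-(1+o(1))\tau}$. If $\tau\to0$, then $\sigma_k=(1+o(1))\lambda$.
\item[(c)] Take a sequence of markets with $k^3/n\to\infty$, $\lambda n/k\to\infty$ and $\lambda+k/n\le1$. Then $\sigma^{\mathrm{cov}}_k=(1+o(1))\lambda e^{-\tau}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y>z$ in $I$, apply Theorem~\ref{thm:lower} to the one-item environment with qualities $z$ and $y$. There $W\le y-z$. Dividing by $y-z$ and taking the supremum over $y$ and $z$ gives
\begin{equation}\label{eq:sigma}
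\sigma_k\ge\sigma_k^{\mathrm{cov}}\ge c_k\,\lambda\,\exp\Bigl(-\tau-\frac{2\tau}{k-2}\Bigr).
\end{equation}
This proves all the lower bounds. In (c) we use that $k^3/n\to\infty$ implies both $k\to\infty$ and $\tau/(k-2)\to0$.

We turn to the upper bounds. In (a), $\rho\le2\lambda\le1/2$. Apply Theorem~\ref{thm:upper} with $B=2\rho$, for which $\theta=1-\sqrt3/2>1/8$.

In (b), $\rho=(1+o(1))\lambda$. The choice $B=\rho$ gives $\sigma_k\le\rho$, which settles the case $\tau\to0$. If $\tau\to\infty$, fix $K>2$. Eventually $B=K\rho$ is at most $1$, and then $\sigma_k\le K\rho\exp\bigl(-(1-\sqrt{2/K})\,\tau\bigr)$. As $K$ is arbitrary, $\limsup\tau^{-1}\ln(\sigma_k/\lambda)\le-1$.

In (c), the rate in Theorem~\ref{thm:cover} is $(1+o(1))\lambda e^{-\tau}$.
\end{proof}

\section{Market Growth Rate}

The market enters our bounds through the ratio $\lambda$ of competitive harm to market growth. We now estimate this ratio for the family used in the experiments of \cite{chen}:
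\begin{equation}\label{eq:power}
v_i(q)=q_i\Bigl(\sum_{j}q_j\Bigr)^{\alpha},\qquad -1<\alpha<0,
\end{equation}
with $q\ge0$ and $v_i(0)=0$. Put $\beta=1+\alpha$. The market size is $(\sum_jq_j)^\beta$, and Assumption~\ref{asm:market} holds. We relabel a model of raw quality $q$ as having quality $(nq)^\beta$. The market then has equal rates, and $W$ is exactly the growth in market size.

\begin{corollary}\label{cor:power}
In the market \eqref{eq:power},
\[
(k/n)^\beta-k/n\;\le\;\lambda\;\le\;\beta^{-1}(k/n)^\beta .
\]
Fix $\alpha$ and a data size environment whose raw learning curve is bounded, strictly increasing, concave and zero at the origin. For every $n\ge3$, no weakly budget-balanced mechanism is $3$-collusion-proof. If $3\le k=o(n)$ and $n$ is large, the infimum of the subsidy rates of efficient $k$-collusion-proof mechanisms in this environment lies between
\[
\frac18\Bigl(\frac kn\Bigr)^{\beta}e^{-3n/k^2}\qquad\text{and}\qquad\frac4\beta\Bigl(\frac kn\Bigr)^{\beta}e^{-n/(8k^2)} .
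\]
\end{corollary}

\begin{proof}
Let $\chi=|C|/n$. Suppose the members have raw quality $q>0$ and the outsiders have raw quality $wq$, where $0\le w<1$. On the new scale these qualities are $y=(nq)^\beta$ and $z=w^\beta y$, and
\begin{equation}\label{eq:ratio}
\frac{v_C(y;z)-v_C(y;y)}{y-z}=\frac{\chi\bigl[(\chi+(1-\chi)w)^\alpha-1\bigr]}{1-w^\beta}.
\end{equation}
At $w=0$ this equals $\chi^\beta-\chi$, which gives the lower bound on $\lambda$. The numerator is convex in $w$ and vanishes at $w=1$, so it is at most $(1-w)\chi^\beta$. The denominator is at least $\beta(1-w)$. This gives the upper bound on $\lambda$.

The environment saturates at some $y>0$, and $Q(0)=0$. The relabeled learning curve is still concave, so Assumption~\ref{asm:dr} holds. Corollary~\ref{cor:three} applies because $n^{-\beta}>n^{-1}$. Now let $k=o(n)$ with $n$ large. In Theorem~\ref{thm:lower} we have $\Gamma\ge((k/n)^\beta-k/n)\,y\ge\frac12(k/n)^\beta y$ and $W\le y$, which gives the lower bound on the rate. Since $\lambda\le1/4$ for large $n$, Theorem~\ref{thm:law}(a) gives the upper bound.
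\end{proof}

Thus, for a fixed growth exponent in this family, the growth rate affects only the polynomial factor in these bounds. Some condition on growth is nevertheless needed for a small subsidy, as the next observation shows.

\begin{observation}\label{obs:slow}
Let $I=[0,\infty)$. Suppose each $v_i$ is nonnegative and homogeneous of degree one, $v_i(y\one)=y/n$, and $M$ is strictly increasing in each coordinate. Then $\sigma_k\ge\lambda-1$.
\end{observation}

\begin{proof}
Fix a coalition $C$ and $w\in[0,1)$, and put $\ell=(v_C(1;w)-v_C(1;1))/(1-w)$. Take $Q(t)=\sum_it_i$ and an efficient $k$-collusion-proof mechanism. Let $p(y)$ be its payments when a fixed member of $C$ has type $y$ and all other agents have type $0$. By efficiency, everybody then deploys $y$. That member can report $wy$ while the coalition still deploys $y$, so
\[
-p_C(y)\ge-p_C(wy)+\ell(1-w)y .
\]
By IR and $v_i\ge0$, we have $p_i(y)\le y/n$ for all $i$ and $y$. Iterating the displayed inequality therefore gives $-p_C(y)\ge\ell y$. The outsiders pay at most $y$ in total, so the deficit is at least $(\ell-1)y$. By homogeneity, the supremum of $\ell$ is $\lambda$.
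\end{proof}

The observation applies to the relabeled market \eqref{eq:power}. As $w\to1$, the ratio \eqref{eq:ratio} tends to $\chi(1-\chi)(1-\beta)/\beta$. So for fixed $n\ge2$, both $\lambda$ and $\sigma_k$ tend to infinity as $\alpha\to-1$.

We close with two limitations. First, the surcharge in Definition~\ref{def:pool} is never collected under honest play, but the platform must be able to commit to it, as it must to the threats in \cite{jms}. We do not claim that participation remains individually rational after other agents have left. Second, two of our results are proved only for coverage data. We do not know whether pairs can be deterred with weak budget balance in every environment, or whether the formula in Theorem~\ref{thm:law}(c) also holds for $\sigma_k$.

\appendix
\section*{Appendix}
\section{Algorithm}

The arrival royalties are averages over exponentially many subsets of agents. Permutation sampling, which is standard for Shapley values of data \cite{gz}, gives the following implementation. It is run after the reported profile $s$ has been fixed.

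\begin{enumerate}
\item Draw independent uniform times $\xi_1,\dots,\xi_n\in[0,1]$, and let $S_i=\{j:\xi_j<\xi_i\}$.
\item Train and evaluate a model on each of the $n+1$ prefixes of the arrival order.
\item Set $\hat\psi_i=a(\xi_i)\bigl(W(s_{S_i+i})-W(s_{S_i})\bigr)$ for each $i$.
\item Set $\hat b_i=\hat\psi_i-\pi_i\hat\psi_N$, and add $\pi_i\varepsilon W(s)$ in the subsidized version. Allocate the models and charge the agents as in Definition~\ref{def:pool}, with $\hat b$ in place of $b$.
\end{enumerate}

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:upper}, the sampled mechanisms satisfy its efficiency and deficit statements almost surely, and its incentive statements in expectation.
\end{theorem}

\begin{proof}
The allocation does not depend on the times, and $\hat b_N$ equals $0$ or $\varepsilon W(s)$ by construction. Given $\xi_i=u$, the set $S_i$ contains each other agent independently with probability $u$. So $\E\hat\psi_i=\int_0^1a(u)F_i^s(u)\du=\psi_i(s)$, and $\hat b$ is an unbiased estimate of the exact transfers. If the outsiders are honest and some member of a coalition $C$ participates, then $C$ receives at most $\hat b_C$ in every realization, with equality when nobody is absent. Taking expectations, the proof of Lemma~\ref{lem:pool} applies unchanged.
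\end{proof}

\begin{thebibliography}{99}

\bibitem{ali}
S.~N. Ali, A.~Chen-Zion, and E.~Lillethun. Reselling information. arXiv:2004.01788, 2020.

\bibitem{bgs}
S.~Bhattacharya, J.~Glazer, and D.~Sappington. Licensing and the sharing of knowledge in research joint ventures. \emph{Journal of Economic Theory}, 56:43--69, 1992.

\bibitem{chen}
M.~Chen, Y.~Liu, W.~Shen, Y.~Shen, P.~Tang, and Q.~Yang. Mechanism design for multi-party machine learning. arXiv:2001.08996, 2020.

\bibitem{colin}
M.~Colin-Mourre, F.~Garrido-Lucero, and P.~Loiseau. Pareto-optimal and strategyproof data-sharing between competitors. arXiv:2611.26108, 2026.

\bibitem{dbg}
C.~d'Aspremont, S.~Bhattacharya, and L.-A. G\'erard-Varet. Knowledge as a public good: efficient sharing and incentives for development effort. \emph{Journal of Mathematical Economics}, 30:389--404, 1998.

\bibitem{dmn}
T.~Driessen, S.~Muto, and M.~Nakayama. A cooperative game of information trading: the core, the nucleolus and the kernel. \emph{Zeitschrift f\"ur Operations Research}, 36:55--72, 1992.

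\bibitem{dnw}
P.~Dubey, A.~Neyman, and R.~J. Weber. Value theory without efficiency. \emph{Mathematics of Operations Research}, 6:122--128, 1981.

\bibitem{fmv}
F.~Forges, J.-F. Mertens, and R.~Vohra. The ex ante incentive compatible core in the absence of wealth effects. \emph{Econometrica}, 70:1865--1892, 2002.

\bibitem{gz}
A.~Ghorbani and J.~Zou. Data Shapley: equitable valuation of data for machine learning. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{gh}
A.~V. Goldberg and J.~D. Hartline. Collusion-resistant mechanisms for single-parameter agents. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2005.

\bibitem{gl79}
J.~Green and J.-J. Laffont. On coalition incentive compatibility. \emph{Review of Economic Studies}, 46:243--254, 1979.

\bibitem{gl86}
J.~Green and J.-J. Laffont. Partially verifiable information and mechanism design. \emph{Review of Economic Studies}, 53:447--456, 1986.

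\bibitem{han}
D.~Han, M.~Wooldridge, A.~Rogers, O.~Ohrimenko, and S.~Tschiatschek. Replication robust payoff allocation in submodular cooperative games. arXiv:2006.14583, 2020.

\bibitem{jms}
P.~Jehiel, B.~Moldovanu, and E.~Stacchetti. How (not) to sell nuclear weapons. \emph{American Economic Review}, 86:814--829, 1996.

\bibitem{ji}
M.~Ji, G.~Xu, J.~Ge, and M.~Li. Efficient core-selecting incentive mechanism for data sharing in federated learning. arXiv:2309.11722, 2023.

\bibitem{malawski}
M.~Malawski. ``Procedural'' values for cooperative games. \emph{International Journal of Game Theory}, 42:305--324, 2013.

\bibitem{owen}
G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18:64--79, 1972.

\bibitem{pv}
P.~Penna and C.~Ventre. Optimal collusion-resistant mechanisms with verification. \emph{Games and Economic Behavior}, 86:491--509, 2014.

\bibitem{schummer}
J.~Schummer. Manipulation through bribes. \emph{Journal of Economic Theory}, 91:180--198, 2000.

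\bibitem{tang}
Y.~B. Tang, J.~Song, B.~Ray Chaudhury, and R.~Mehta. The stability of data exchange in competitive markets. arXiv:2611.01468, 2026.

\bibitem{tsoy}
N.~Tsoy and N.~Konstantinov. Strategic data sharing between competitors. arXiv:2305.16052, 2023.

\end{thebibliography}

\end{document}
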